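# Ramp Metering with Rate Allocation on Cyclic Freeway Networks: The Worst-Case Critical Utilization Lies Between 0.618 and 0.633

Claude

*Autonomous unpublished manuscript*

**Abstract—** The DRRA ramp metering policy of Pooladsanj, Savla, and Ioannou gives each on-ramp periodic, conflict-free release times. Call the largest ratio of an on-ramp's load to its allocated release rate the *utilization*. On acyclic networks, the policy keeps the queues bounded in expectation at every utilization below one, and the same was conjectured for cyclic networks. In this paper, we determine to within 0.015 how much of this guarantee holds on all networks. We use their slotted model, with Bernoulli arrivals, free flow initial conditions, and routes that visit no node twice. Below utilization $(\sqrt5-1)/2\approx0.618$, we bound the expected queue sizes on every network, and the bound does not involve the number of ramps. Conversely, for every $\eta_0>1-1/e\approx0.632$ and every cycle length of the policy, we construct a cyclic network with utilization at most $\eta_0$ whose total queue, starting from empty, tends to infinity almost surely.

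## I. Introduction

A ramp metering policy is easiest to deploy when its performance can be certified by comparing demand with capacity at each on-ramp separately. In this paper, we ask how much spare capacity such a test must require in order to be valid for every road layout. We study the Dynamic Release Rate policy with rate Allocation (DRRA) of Pooladsanj, Savla, and Ioannou [1]. It gives on-ramp $i$ a fraction $a_i/b_i$ of the time steps, chosen so that vehicles never meet at a merge. Theorem 1 of [1] states that an acyclic network has bounded expected queues if the load $\rho_i$ at each on-ramp is below $a_i/b_i$. Section IV-C of [1] conjectures that cycles make no difference.

The known results for a single loop support this conjecture. The natural load condition is sufficient for a metered ring road [2], for a slotted ring with priority to circulating traffic [3], and for a buffered ring under any work-conserving policy [4]. General queueing networks behave differently, since priorities can destabilize them although every server is underloaded [5], [6]. For packet networks, there are load conditions that are valid for all topologies, but they deteriorate as routes get longer [7], [8], and first-in first-out service can be unstable at arbitrarily low adversarial load [9]. Those examples rely on queues inside the network. Under DRRA, a vehicle waits only once and the merges are scheduled in advance, so neither group of results settles the question.

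We show that the answer for DRRA is a constant. If every load is less than $(\sqrt5-1)/2$ times the allocated rate, then every network started in free flow has bounded expected queues, however many loops and merges it has. Here and throughout, routes visit no node twice. The constant cannot be replaced by any number above $1-1/e$. The conjecture of [1] is therefore false, and the part of it that is true is located to within 0.015. We do not determine the exact constant.

The first proof uses a quadratic Lyapunov function, a standard method for queueing networks [10]. Our function couples the backlog heading for an on-ramp with the time for which that on-ramp has been fully occupied. The second proof builds a clock and logic gates out of on-ramps. The idea of making a priority network execute a program appears in the undecidability result of Gamarnik and Katz [11]. Their construction uses deterministic arrivals and buffers that drop jobs, neither of which is available here.

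Section II recalls the model, and Section III states the two bounds. Section IV describes the network behind the upper bound, and Section V concludes. The proofs are in the appendices.

We write $\mathbb N$ for the positive integers, $[m]=\{1,\dots,m\}$, $\mathbb Z_m$ for the integers modulo $m$, and $x^+=\max\{x,0\}$.

## II. Problem Formulation

### A. Network Topology

The network is a finite directed graph of single-lane segments, on-ramps, and off-ramps as in [1]. Directed cycles and parallel segments are allowed. The set of on-ramps is $\mathcal M$, and we identify an on-ramp with the node at which it joins the mainline. A *route* is a directed path from an on-ramp to an off-ramp that visits no node twice. The set of all routes is $\mathcal P$.

### B. Vehicle-Level Model

We use the free flow dynamics of [1, Appendix I]. One time step is the minimum safe headway at the free flow speed. Each segment consists of a whole number of *slots*. A released vehicle advances one slot per step until it exits, and vehicles in different slots are at a safe distance. We let $d$ be the largest travel time of a route, in steps.

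### C. Demand Model

In each step, a vehicle arrives at on-ramp $j$ with probability $\lambda_j$ and selects route $p$ with probability $R_{jp}$, independently of everything else. It joins a first-in first-out queue after the releases of that step. The queue size at the beginning of step $t$ is $|Q_j(t)|$. Let

$$\lambda_{ji}=\lambda_j\sum_{p\ni i}R_{jp},\qquad \rho_i=\sum_{j\in\mathcal M}\lambda_{ji}.$$

The load $\rho_i$ counts all vehicles that must cross node $i$, including those released there.

### D. Ramp Metering and Performance Metric

**Definition 1 (DRRA in free flow [1]).** On-ramp $i$ is assigned $a_i\ge1$ residues modulo $b_i$. The steps with these residues are its *release times*. A cycle begins at every multiple of $T\in\mathbb N$, and each on-ramp then sets its quota to its queue size. An on-ramp releases its first vehicle at step $t$ exactly when:

- (M1) $t$ is one of its release times;
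- (M2) its quota is not used up;
- (M3) the slot at its node is vacant.

The release times must be *conflict-free*: for all choices of routes in $\mathcal P$, no two vehicles released under (M1) and (M3) reach a junction simultaneously.

As in [1], several on-ramps may be entitled to the same moving slot, in which case the downstream ones yield by (M3). The full policy also imposes a minimum time gap between releases. That gap starts at zero and stays there in free flow, so it plays no role below.

A *free flow initial condition* has arbitrary finite queues. Its mainline is empty, or carries vehicles that could have been released under (M1) and (M3) before time zero. The network is *under-saturated* if $\limsup_{t\to\infty}\mathbb E|Q_i(t)|<\infty$ for all $i$, and *saturated* otherwise. Its *utilization* is

$$\eta=\max_{i\in\mathcal M}\frac{\rho_i}{a_i/b_i}.$$

The *critical utilization* $\eta^*$ is the supremum of the numbers $\eta_0$ such that $\eta\le\eta_0$ implies under-saturation for all networks, demands, conflict-free release times, cycle lengths, and free flow initial conditions. The conjecture of [1] would give $\eta^*=1$.

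## III. Main Results

### A. A Sufficient Condition for All Networks

**Theorem 1.** *Consider any network of Section II under the DRRA policy, with conflict-free release times and a free flow initial condition. Let $b$ be a common multiple of $T$ and all the $b_i$. If $\eta<(\sqrt5-1)/2$, then the network is under-saturated, and for every $i\in\mathcal M$,*

$$\limsup_{t\to\infty}\mathbb E|Q_i(t)|\le\frac{\lambda_i\,(3b+d)}{1-\eta-\eta^2}.\tag{1}$$

*Proof.* See Appendix II. ∎

*Remark 1.* The following informal calculation explains the constant. Scale an on-ramp's allocated rate to one. To occupy all its release times for a period of length $\ell$, a backlog of $(1-\eta)\ell$ vehicles must be ready in advance. Building this backlog and then discharging it costs a total waiting time of at least $(1-\eta)\ell^2/(2\eta)$. In return, blocking a demand of rate $\eta$ for a time $\ell$ creates a total waiting time of $\eta\ell^2/2$. Blocking can thus sustain itself only if $\eta^2\ge1-\eta$.

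*Remark 2.* The right side of (1) does not involve the number of on-ramps, junctions, or routes. It also applies to acyclic networks, for which [1] states no explicit bound. A term of order $\lambda_ib$ is unavoidable, because an on-ramp with one release time in every $b$ steps collects $\lambda_ib$ vehicles on average between release times.

### B. A Nearly Matching Limit

**Theorem 2.** *For every $\eta_0>1-1/e$ and every $T\in\mathbb N$, there are a cyclic network, conflict-free release times, and a demand with $\eta\le\eta_0$ for which the following holds. Under the DRRA policy with cycle length $T$, started from the empty network, $\sum_i|Q_i(t)|\to\infty$ almost surely, and*

$$\mathbb P\Big(\liminf_{t\to\infty}\frac1t\sum_{i\in\mathcal M}|Q_i(t)|>0\Big)>0.\tag{2}$$

*In particular, the network is saturated.*

*Proof.* The network is defined in Section IV and analyzed in Appendix III. ∎

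**Corollary 1.** *The critical utilization satisfies*

$$0.618<\frac{\sqrt5-1}{2}\le\eta^*\le1-\frac1e<0.633 .$$

*Remark 3.* In Theorem 2, all vehicles of an on-ramp take the same route, so the loss is not caused by uncertainty about routes. The release times are nevertheless conflict-free for every route in $\mathcal P$, including the unused ones. Moreover, every route in use contains a merge node. The non-reactive version of DRRA in [1, Remark 2] therefore makes the same decisions, and Theorem 2 holds for it as well.

*Remark 4.* The network depends on $\eta_0$ and $T$. It is large, and its release period is long. Theorem 2 limits what can be guaranteed from the utilization alone. A particular layout may tolerate much more.

## IV. A Saturated Network

The main component is a road with $J$ on-ramps in series. They are first blocked, and then discharge their queues one after another. An on-ramp that has had its turn keeps sending its fresh arrivals, so each later one needs a smaller backlog to keep the road full. For large $J$, a total demand just above $1-1/e$ produces a full stream that lasts longer than any of the on-ramps was blocked. Such streams are used to block other copies of the road, and a clock sets the timing.

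### A. Track Systems

We first separate the logic of the network from its geometry.

**Definition 2.** A *track system* consists of finitely many on-ramps and finitely many *tracks*. A track is a nonempty sequence of distinct on-ramps. Each on-ramp $u$ has:

- a rate $x_u\in(0,2]$;
- an ordering of the tracks through $u$;
- a *home track* among these tracks;
- a *last stop*, which is an on-ramp after $u$ on its home track.

Given a period $b$, *frame* $n$ consists of the steps $nb,\dots,(n+1)b-1$.

**Lemma 1.** *Consider a track system in which there are $\nu$ pairs $(u,B)$ with on-ramp $u$ on track $B$. Let $k\in\mathbb N$, $W=3^{\nu+1}k$, and let $b\ge6W$ be an integer. There are a network with these on-ramps, conflict-free release times of period $b$, and one route for each on-ramp, such that:*

*(a) In each frame, the release times of $u$ form one block of $k$ consecutive steps for each track through $u$. The blocks are disjoint, occur in the order specified at $u$, and lie in the first $W$ steps of the frame.*

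*(b) The route of $u$ crosses exactly the on-ramps of its home track from $u$ to its last stop.*

*(c) Let a vehicle with this route be released in frame $n$, in position $s$ of a block. If the block belongs to the home track, the vehicle crosses the $h$-th subsequent on-ramp of its route in frame $n+h$, in position $s$ of that track's block. Otherwise, it crosses no subsequent on-ramp at a release time of that on-ramp.*

*Proof.* See Appendix IV. ∎

We take $b$ to be a multiple of $T$ and set $\lambda_u=x_uk/b$. Vehicles are counted in units of $k$, so a block has capacity one and $u$ receives on average $x_u$ vehicles per frame.

By Lemma 1, we can picture a block as starting empty at the head of its track and advancing one on-ramp per frame. A vehicle released into its home block stays there through its last stop. A vehicle released into another block obstructs no later release, although it still counts in the loads.

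### B. Gates, Clocks, and Storage

For $J\ge3$ and $0\le j\le J$, put

$$y_j=1-\Big(1-\frac1{J-1}\Big)^j .$$

The increments satisfy

$$x_j:=y_j-y_{j-1}=\frac{1-y_j}{J-2}\le\frac1{J-1},\qquad j\in[J].\tag{3}$$

Since $y_J\to1-1/e$, we can fix $J$, and then an integer $M\ge3$, such that

$$y_J+10J/M\le\eta_0.\tag{4}$$

For $\beta\in(0,1)$ and $0\le i\le J-1$, let $\sigma_i=\sum_{s=1}^{J-1-i}\beta^s$. Fix $\beta$, and then $\gamma\in(1,3/2]$, such that

$$\sigma_0>J-2,\qquad\beta\gamma<1.\tag{5}$$

Let $\chi=3\gamma/(1+\gamma)$, so that $\chi\le9/5$ and $\chi=\gamma(3-\chi)$.

A *gate* is a pair of on-ramps placed first and second on a track. Each gate *watches* a set $\Gamma\subseteq\mathbb Z_{2J}$, and different tracks have different gates. For every $c\in\mathbb Z_{2J}$, the system contains the following.

1. **Clock tracks.** There are three tracks $S_c',S_c'',S_c$. Each begins with a gate watching $\mathbb Z_{2J}\setminus\{c-1,c\}$. All three then visit a *clock ramp* $K_c$, followed by an *inverter ramp* $I_c$. The first two end there. The track $S_c$ continues, in any order, through all on-ramps of all gates that watch $c$.

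2. **Storage tracks.** For each $m\in[M]$, a track $H_{c,m}$ begins with a gate watching $\{c+1,\dots,c+J-1\}$. It then visits the *storage ramps* $(c,m,1),\dots,(c,m,J)$. Finally it visits its *clients* in any order. These are $K_{c+1}$ and all storage ramps $(c',m',j)$ with $c'+j-J=c$ and $m'\ne m$.

Every gate ramp and every inverter also has $M$ *spare* tracks that contain no other on-ramp. No track visits an on-ramp twice, since the gate of $S_c$ does not watch $c$ and the storage clients of $H_{c,m}$ have $m'\neq m$. The remaining data are in Table I.

**Table I.** On-ramps of the track system.

| On-ramp | Rate | Home track | Last stop | Order of tracks |
|---|---|---|---|---|
| Gate ramp of $B\in\{S_c',S_c'',S_c\}$ | $3/4$ | $B$ | $I_c$ | $S_{c'}$ for $c'\in\Gamma$; $B$; spare |
| Gate ramp of $B=H_{c,m}$ | $3/4$ | $B$ | $(c,m,J)$ | $S_{c'}$ for $c'\in\Gamma$; $B$; spare |
| $K_c$ | $\chi$ | $S_c$ | $I_c$ | $S_c'$; $S_c''$; $S_c$; all $H_{c-1,m}$ |
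| $I_c$ | $3/2$ | $S_c$ | end of $S_c$ | $S_c$; $S_c'$; $S_c''$; spare |
| $(c,m,j)$ | $x_j$ | $H_{c,m}$ | end of $H_{c,m}$ | $H_{c,m}$; $H_{c+j-J,m'}$ for $m'\ne m$ |

### C. Utilization

By Lemma 1, the ratio $\rho_u/(a_u/b)$ is the total rate of the routes through $u$, divided by the number of tracks through $u$. This number is at least $M$.

Group the routes through $u$ by their home tracks. A spare track contributes nothing. A track of which $u$ is a client contributes $y_J$, since the vehicles of its gate have already left. There are at most $2J$ other tracks through $u$, and each contributes at most $3/2+\chi+3/2<5$. Hence $\eta\le y_J+10J/M\le\eta_0$.

## V. Conclusion and Future Work

In the slotted free flow model, the fraction of the DRRA guarantee that holds on all networks lies between $(\sqrt5-1)/2$ and $1-1/e$. Below the first value, the expected queues obey an explicit bound that does not involve the number of ramps. Above the second, the policy can saturate a network in which no vehicle ever brakes. We do not know whether either endpoint equals $\eta^*$. It would also be useful to find the critical utilization for planar networks and for short release periods, which our construction does not address.

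## Appendix I: Performance Analysis Tool

We use the following case of [12, Theorem 14.0.1]. Let $Z$ be a Markov chain on a countable set. Assume that some state $z^*$ is reachable from every state and has a positive probability of a transition to itself. Suppose that there are finite functions $V\ge0$ and $f\ge1$, a finite set $\mathcal C$, and a constant $C$ such that, for all $z$,

$$\mathbb E[V(Z(1))\mid Z(0)=z]-V(z)\le-f(z)+C\,\mathbf 1_{\mathcal C}(z).$$

Then $Z$ has a stationary distribution $\pi$, supported on the states reachable from $z^*$, with $\pi(f)<\infty$. Moreover, $\mathbb E\,h(Z(n))\to\pi(h)$ from every initial state whenever $|h|/f$ is bounded.

We also note that a network to which no vehicles are added empties in finite time. Indeed, finitely many vehicles make finitely many node crossings. After the last crossing, a nonempty queue would release a vehicle at its first release time from the next cycle onward, which is a contradiction.

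## Appendix II: Proof of Theorem 1

We use frames of length $b$. On-ramp $i$ has $\kappa_i=ba_i/b_i\ge1$ release times per frame, and $b\rho_i\le\eta\kappa_i$. The hypothesis is equivalent to $\eta^2<1-\eta$.

**Revealing the arrivals.** We look at the arrivals only when they are needed. Suppose on-ramp $j$ has a release time and a vacant slot. If a vehicle of its initial queue remains, it releases the first one. Otherwise, it *inspects*, in chronological order, its uninspected steps that precede the current cycle. It stops at the first arrival and releases that vehicle. If there is no such arrival, it releases nothing.

Since the queues are first-in first-out, this procedure is exactly the DRRA policy. Given everything revealed so far, the uninspected steps remain independent with their original distribution. A vehicle is *known* if it was present initially or was found by an inspection.

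A frame is *full* at $i$ if a vehicle crosses node $i$ at each of its $\kappa_i$ release times, either in transit or by being released. At time $nb$, define:

- $U_i(n)$, the number of past steps not yet inspected by on-ramp $i$;
- $G_i(n)$, the number of consecutive frames immediately before frame $n$ that were full at $i$;
- $Y_i(n)$, the number of known vehicles that have yet to cross node $i$.

Initially $U_i=G_i=0$. The variable $Y_i$ is at most the number of slots plus the total initial queue. We always have $U_i(n+1)\le U_i(n)+b$. If frame $n$ is not full at $i$, then all steps before $nb$ have been inspected by its end, so $U_i(n+1)\le b$. Therefore

$$U_i(n)\le b\,(G_i(n)+1).\tag{6}$$

Let $Z(n)$ record all $U_i(n)$ and $G_i(n)$, the remaining initial queues, and the positions and routes of the mainline vehicles. It is a time-homogeneous Markov chain, which we restrict to the states reachable from $Z(0)$. By (6), the sublevel sets of $\sum_iG_i$ are finite.

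Since all $\lambda_j<1$, there is a positive probability that no inspection finds a vehicle during any given number of frames. If that number is large enough, all known vehicles leave, every $G_i$ becomes zero, and every $U_i$ takes a value determined by the release times. The resulting state has the properties required of $z^*$ in Appendix I.

**The drift.** Define

$$X_i=\sum_j\lambda_{ji}U_j+Y_i,\qquad V_i=\frac{1}{\kappa_i^2}\Big(\frac{X_i^2}{2}+\kappa_iG_i(X_i+\kappa_i)\Big).$$

Thus $X_i$ is the conditional expectation of the number of vehicles in the system that must still cross node $i$. Let $F_i(n)\le b|\mathcal M|$ be the number of vehicles found by inspections in frame $n$ whose routes contain $i$. Let $P_{ij}=b\lambda_{ji}/\kappa_i$. The row sums of $P$ are at most $\eta$. Writing $\mathbb E_n$ for expectation given $Z(n)$, we show at the end of this appendix that

$$\begin{aligned}\mathbb E_nV_i(n+1)-V_i(n)\le{}&-(1-\eta)G_i(n)+\eta\sum_jP_{ij}\big(G_j(n)+1\big)\\&+\frac{\eta Y_i(n)}{\kappa_i}+\frac12\Big(1+\eta^2+\frac{\mathbb E_nF_i(n)}{\kappa_i^2}\Big).\end{aligned}\tag{7}$$

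Since $\eta^2<1-\eta$, the Neumann series shows that the row vector $w=\mathbf 1^{\top}\big((1-\eta)I-\eta P\big)^{-1}$ exists and is positive. By (7), the drift of $V=2\sum_iw_iV_i$ is at most $-2\sum_iG_i$ plus a constant. Appendix I therefore applies with $f=1+\sum_iG_i$. Hence $\mathbb E\,G_i(n)$ converges to a finite limit $\bar G_i$, and the probability that an initial vehicle is still queued tends to zero.

**The explicit bound.** Every vehicle counted by $F_i$ is an arrival whose route contains $i$. The long-run average of $\mathbb EF_i(n)$ is thus at most $b\rho_i\le\eta\kappa_i$. A released vehicle is counted in $Y_i(n)$ for at most $1+d/b$ further values of $n$. The long-run average of $\mathbb EY_i(n)$ is thus at most $\eta\kappa_i(1+d/b)$.

Choose $i$ with $\bar G_i=\bar G:=\max_j\bar G_j$. Take expectations in (7) and average over $n$. Each $\mathbb EV_i(n)$ is finite and nonnegative, so the telescoping left side has a nonnegative lower limit. This gives

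$$(1-\eta)\bar G\le\eta^2(\bar G+1)+\eta^2\Big(1+\frac db\Big)+\frac{1+\eta+\eta^2}{2}.$$

The last term is less than one, and rearranging yields

$$(1-\eta-\eta^2)(\bar G+2)\le3+d/b.$$

Finally, $\mathbb E|Q_j(nb)|=\lambda_j\mathbb EU_j(n)+o(1)$, and the expected number of arrivals in a frame is $\lambda_jb$. By (6), $\limsup_t\mathbb E|Q_j(t)|\le\lambda_jb(\bar G+2)$, which proves (1).

### Proof of (7)

The passage of one frame adds $b\rho_i$ to $X_i$. An inspection at $j$ subtracts $\lambda_{ji}$ from $X_i$, and adds one with conditional probability $\lambda_{ji}$. Let $\xi$ be the total change caused by the inspections of frame $n$. Given $Z(n)$, it is a sum of a bounded number of martingale differences. The conditional variance of each is at most its conditional probability of adding one. Hence

$$\mathbb E_n\xi=0,\qquad\mathbb E_n\xi^2\le\mathbb E_nF_i(n).$$

Put $\tilde X=X_i(n)+b\rho_i+\xi$. Then $X_i(n+1)$ equals $\tilde X$ minus the number of crossings of node $i$ in frame $n$. There are two cases.

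- If the frame is full at $i$, then $0\le X_i(n+1)\le\tilde X-\kappa_i$ and $G_i(n+1)=G_i(n)+1$.
- Otherwise, $0\le X_i(n+1)\le\tilde X$ and $G_i(n+1)=0$.

In both cases,

$$\kappa_i^2V_i(n+1)\le\tfrac12\tilde X^2+\kappa_iG_i(n)\tilde X+\tfrac12\kappa_i^2.$$

It follows that

$$\kappa_i^2\big(\mathbb E_nV_i(n+1)-V_i(n)\big)\le b\rho_iX_i(n)-\kappa_i(\kappa_i-b\rho_i)G_i(n)+\tfrac12\big(\kappa_i^2+b^2\rho_i^2+\mathbb E_nF_i(n)\big).$$

Dividing by $\kappa_i^2$ and using $b\rho_i\le\eta\kappa_i$ and (6) gives (7). ∎

## Appendix III: Proof of Theorem 2

Fix the track system of Section IV-B and a small $\varepsilon\in(0,1/5]$. All constants in $O(\cdot)$, and the required smallness of $\varepsilon$, depend only on $J,M,\beta,\gamma$.

**Frame dynamics.** In units of $k$ vehicles, let $q_u(n)$ be the queue of $u$ at the start of frame $n$. Let $A_u(n)$ be its arrivals in that frame, and $f_u(n)$ the total vacant space in the blocks that reach it in that frame.

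Since $T$ divides $b$, the quota never delays a vehicle that was waiting at the start of the frame. These vehicles take the earliest vacant positions, and $z_u(n)=(q_u(n)-f_u(n))^+$ of them remain. Thus

$$q_u(n+1)\le z_u(n)+A_u(n).\tag{8}$$

Call frame $n$ *regular* if no vehicle arrives in its first $W$ steps and $|A_u(n)-x_u|\le\varepsilon$ for all $u$. In a regular frame, only vehicles present at its start are released. Then (8) is an equality, and $q_u(n+1)\ge x_u-\varepsilon$. Let

$$\zeta(n)=\mathbf 1_{\{n\text{ is not regular}\}}+\sum_u|A_u(n)-x_u|.$$

These variables are i.i.d. We have $\operatorname{Var}A_u(n)\le2/k$, and the probability of an arrival at $u$ in the first $W$ steps is at most $2kW/b$. Choose $k$, and then a multiple $b\geq 6W$ of $T$, so large that $\mathbb E\zeta(n)<\varepsilon^2$. This fixes the network. By the strong law of large numbers, there is $L\ge\varepsilon^{-2}$ for which the event

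$$\sum_{n'=0}^{n-1}\zeta(n')\le\varepsilon^2(n+L)\quad\text{for all }n\tag{9}$$

has positive probability.

The following lemma is proved at the end of this appendix.

**Lemma 2.** *Suppose $f_u(n)\ge3$ in all but $E$ frames of a nonempty interval $[n',n'')$. Let $\Xi=3E+\sum_{n'\le n<n''}\zeta(n)$. Then $z_u(n)>0$ in at most $q_u(n')+\Xi$ of these frames, and*

$$q_u(n'')\le\big(q_u(n')-(n''-n')\big)^++\Xi+2.$$

Say that $u$ is *settled* in frame $n$ if $z_u(n-1)=0$ and frames $n-1$ and $n$ are regular. In that case $|q_u(n)-x_u|\le\varepsilon$, and $u$ releases at most $q_u(n)$.

A gate is *open* if its block leaves the second gate ramp empty, and *closed* if the block leaves full. A settled gate ramp has a queue in $[1/2,1]$. The order of tracks in Table I therefore gives two rules, valid when both gate ramps are settled as the block passes them:

- (G1) If each gate ramp meets an empty block on some watched track $S_c$, the gate is open.
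- (G2) If each gate ramp meets full blocks on all watched tracks, the gate is closed.

**Stages.** We divide time into stages $[n_r,n_{r+1})$, $r=0,1,\dots$. Indices of tracks and on-ramps are read modulo $2J$. Given $n_r$, put

$$\ell_r=\frac{q_{K_r}(n_r)}{3-\chi}.$$

Let $n_{r+1}$ be the first frame $n\ge n_r$ with $q_{K_r}(n)<3$ or $n\ge n_r+2\ell_r$. The storage ramp $(c,m,j)$ is *due* in stage $r$ if $r\equiv c+j-1\pmod{2J}$. With $C_0=2/(\gamma-1)$, we maintain the following properties:

- (I1) $\ell_r\ge L$ and $n_r\le C_0\ell_r$.
- (I2) Every clock ramp other than $K_r$ has queue at most $\varepsilon\ell_r$ at frame $n_r$.
- (I3) If $(c,m,j)$ is due in stage $r+i$, where $0\le i\le J-1$, its queue at frame $n_r$ is at least $x_j\sigma_i\ell_r$.

**Starting from the empty network.** Suppose that for $N$ frames a vehicle arrives in every step at $K_0$ and at every storage ramp, and none arrives elsewhere. This has positive probability. Each of these queues then lies between $N(b-W)/k\ge\frac56Nb/k$ and $Nb/k$. Since $3-\chi\ge6/5$, every storage queue is at least $q_{K_0}/(3-\chi)$.

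Renumber the next frame as $n_0=0$. We have $x_j\sigma_i\le1$ by (3), so (I1)–(I3) hold for $r=0$ if $N$ is large. The gate ramps and inverters have empty queues. Independently of this initial period, (9) holds with positive probability. The induction below is deterministic on that event.

**The induction step.** Assume (I1)–(I3) for stage $r$, and write $\ell=\ell_r$. By (9) and (I1), the sum of $\zeta$ up to the end of the stage is $O(\varepsilon^2\ell)$. In particular, the arrivals at $u$ in any $h$ consecutive frames of the stage total $x_uh+O(\varepsilon^2\ell)$.

The gate ramps and inverters always have $f_u\ge M\ge3$, because of their spare tracks. Lemma 2, applied from frame zero, shows that they are settled in all but $O(\varepsilon^2\ell)$ frames of the stage.

We say that a statement holds *typically* if it fails in $O(\varepsilon\ell)$ frames of the stage. A block traverses its track in $O(1)$ frames, and $\varepsilon^2\ell\ge1$, so travel times are absorbed in all these error terms. An on-ramp releases $O(1)$ per frame, so the exceptional frames change its total releases by $O(\varepsilon\ell)$.

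*Step 1: the idle clocks.* Throughout the stage, $q_{K_r}\ge3$, so $K_r$ fills its first three blocks. The block of $S_r$ reaches $I_r$ full, and all its vehicles have their last stop there. It is therefore empty beyond $I_r$. By (G1), every gate watching $r$ is open in all but $O(\varepsilon^2\ell)$ frames.

For $c\notin\{r,r+1\}$, the three gates in front of $K_c$ watch $r$. Hence $f_{K_c}\ge3$ in all but $O(\varepsilon^2\ell)$ frames. By Lemma 2 and (I2), $K_c$ is typically settled, and

$$q_{K_c}(n_{r+1})\le\big(\varepsilon\ell-(n_{r+1}-n_r)\big)^++O(\varepsilon^2\ell).\tag{10}$$

A settled clock ramp has queue at most $\chi+\varepsilon\le2$, which fits into $S_c'$ and $S_c''$. So $S_c$ typically reaches $I_c$ empty. A settled inverter has queue greater than one, so $S_c$ is typically full beyond $I_c$.

*Step 2: the gates.* The gates in front of $K_{r+1}$ watch exactly the indices outside $\{r,r+1\}$. By Step 1 and (G2), they are typically closed. Then $S_{r+1}$ reaches $I_{r+1}$ full and is empty beyond it.

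We now know the typical content of every watched track. A gate is typically open if it watches $r$ or $r+1$, and typically closed otherwise. In particular, typically:

- the gates in front of $K_r$ are open, and those in front of $K_{r+1}$ are closed;
- the gate of $H_{c,m}$ is open for $c\in\{r-J+1,\dots,r\}$, and closed for all other $c$.

Thus $K_r$ typically releases at least $3$ per frame. Its queue starts at $(3-\chi)\ell$, so

$$n_{r+1}-n_r\le\ell+O(\varepsilon\ell).\tag{11}$$

For small $\varepsilon$, the stage therefore ends because $q_{K_r}<3$.

*Step 3: the storage tracks stay full.* Call $H_{c,m}$ *active* if $c\in\{r-J+1,\dots,r\}$. Each active track is the home track of exactly one due ramp, and every due ramp has an active home track. Let $n^*$ be the first frame of the stage in which some due ramp has queue below one, or $n^*=n_{r+1}$ if there is none.

Before $n^*$, a block of an active track typically leaves its gate empty and leaves its due ramp full. All its vehicles then come from storage ramps of this track, so it stays full to the end.

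Consider a due ramp $u=(c,m,j)$. Its other tracks have index $c+j-J=r-J+1$. They are active, and so are typically full before $n^*$. On its home track, each preceding storage ramp $(c,m,j')$ typically either fills the block or adds at least $x_{j'}-\varepsilon$. The block therefore reaches $u$ with occupancy at least $y_{j-1}-J\varepsilon$. So, before $n^*$, the ramp $u$ typically releases at most $1-y_{j-1}+J\varepsilon$ per frame. For $n_r\le n\le n^*$, (I3), (3), and (11) give

$$\begin{aligned}q_u(n)&\ge x_j\sigma_0\ell-(1-y_j)(n-n_r)-O(\varepsilon\ell)\\&\ge x_j\big(\sigma_0-(J-2)\big)\ell-O(\varepsilon\ell).\end{aligned}\tag{12}$$

By (5) and $\ell\ge\varepsilon^{-2}$, this exceeds one for small $\varepsilon$. Hence $n^*=n_{r+1}$. Throughout the stage, every active track is typically full beyond its due ramp.

*Step 4: the next stage is longer.* The storage tracks through $K_r$ and $K_{r+1}$ have indices $r-1$ and $r$, so they are active. By Steps 2 and 3, $K_r$ typically releases exactly $3$ per frame, and $K_{r+1}$ typically releases nothing. Using (I2) and $\chi=\gamma(3-\chi)$, we obtain

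$$n_{r+1}-n_r=\ell+O(\varepsilon\ell),\qquad\ell_{r+1}=\gamma\ell+O(\varepsilon\ell).\tag{13}$$

Since $\gamma>1$ and $C_0\gamma=C_0+2$, property (I1) holds for $r+1$. By (10) and (13), the idle clocks end the stage with queues $O(\varepsilon^2\ell)$. The ramp $K_r$ ends it with a queue below $3$. Both quantities are at most $\varepsilon\ell_{r+1}$, which proves (I2).

*Step 5: the storage ramps refill.* Let $u=(c,m,j)$ be due in stage $r+i$, where $1\le i\le J-1$. Then $c=r+i+1-j$. The tracks of which $u$ is a client have index $r+i+1-J$, so they are active. Its home block is also typically full on reaching it:

- If $j>i$, the ramp $(c,m,j-i)$ is upstream of $u$ and is due in stage $r$.
- If $j\le i$, then $c\in\{r+1,\dots,r+J-1\}$. The gate of $H_{c,m}$ is typically closed, and its vehicles stay through $(c,m,J)$.

Thus $u$ typically releases nothing. By (I3) and (13),

$$q_u(n_{r+1})\ge x_j(\sigma_i+1)\ell-O(\varepsilon\ell).$$

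Since $\sigma_{i-1}=\beta(\sigma_i+1)$, the amount required by (I3) for the next stage is

$$x_j\sigma_{i-1}\ell_{r+1}=\beta\gamma\,x_j(\sigma_i+1)\ell+O(\varepsilon\ell).$$

This is smaller for small $\varepsilon$, because $\beta\gamma<1$. Nothing is required of a ramp due in stage $r+J$, because $\sigma_{J-1}=0$. This proves (I3). None of the constants depends on $r$, so a single choice of $\varepsilon$ serves all stages.

**Growth of the queues.** By (12), in every frame of stage $r$ some queue is at least a fixed positive multiple of $\ell_r$. By (I1) and (11), the stage ends by frame $(C_0+2)\ell_r$. Queues change by a bounded amount within a frame, so (2) follows.

Finally, the queues and the mainline, observed at the start of each frame, form a Markov chain. By the last paragraph of Appendix I, it is irreducible on the states reachable from the empty state. By (2), it is transient. Only finitely many states have a total queue below any given value, so the total queue tends to infinity almost surely. Fatou's lemma then shows that the network is saturated. ∎

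### Proof of Lemma 2

Write $z(n)=z_u(n)$ for $n\ge n'$, and set $z(n'-1)=q_u(n')$. Let

$$\delta(n)=3\cdot\mathbf 1_{\{f_u(n)<3\}}+\zeta(n-1)\mathbf 1_{\{n>n'\}}.$$

Since $A_u(n)\le2+\zeta(n)$, (8) gives

$$z(n)\le\big(z(n-1)-1+\delta(n)\big)^+,\qquad n'\le n<n''.$$

In particular, $z(n)-z(n-1)\le \delta(n)-\mathbf 1_{\{z(n)>0\}}$, and summing proves the first claim. Iterating the displayed inequality gives

$$z(n''-1)\le\big(q_u(n')-(n''-n')\big)^++\sum_{n'\le n<n''}\delta(n).$$

One more application of (8) proves the second claim. ∎

## Appendix IV: Proof of Lemma 1

**Release times.** Number the pairs $(u,B)$ by $\iota(u,B)\in[\nu]$, consistently with the order of the tracks at each on-ramp. Put $\phi(u,B)=3^{\iota(u,B)}k$. The block of $B$ at $u$ consists of the steps congruent to $\phi(u,B)+s$ modulo $b$, for $0\le s<k$. This gives (a).

**Roads.** For each $u$, build a short road through four nodes, two slots apart: an entry junction, the node of on-ramp $u$, an off-ramp node, and an exit junction. Whenever $v$ immediately follows $u$ on a track $B$, add a separate segment, called a *$B$-link*, from the exit junction of $u$ to the entry junction of $v$. Choose its length so that the travel time from node $u$ to node $v$ is

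$$b+\phi(v,B)-\phi(u,B).$$

This is possible because the expression is at least $5W>6$. Junctions without links are omitted. The route of $u$ follows the links of its home track and leaves by the off-ramp just after its last stop. This gives (b).

**Crossing times.** Consider a vehicle with *any* route in $\mathcal P$, released at $u_0$ in frame $n$, in position $s$ of the block of $B_0$. Suppose it follows links of the tracks $B_1,\dots,B_h$ to the on-ramps $u_1,\dots,u_h$. The on-ramps $u_0,\dots,u_h$ are distinct, since a route repeats no node. The vehicle reaches $u_h$ at time

$$(n+h)b+s+\phi(u_h,B_h)+\sum_{i=0}^{h-1}\big(\phi(u_i,B_i)-\phi(u_i,B_{i+1})\big).\tag{14}$$

Apart from the multiple of $b$, this has the form $s+k\sum_{\iota=1}^{\nu}\omega_\iota3^\iota$ with digits $\omega_\iota\in\{-1,0,1\}$, and it lies in $(-W/2,W/2)$. Balanced ternary expansions are unique, so the time modulo $b$ determines $s$ and all the digits.

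Among the digits that belong to $u_h$, only that of $(u_h,B_h)$ is nonzero. The crossing time therefore determines the link by which the vehicle entered. Hence two vehicles never reach an entry junction simultaneously from different links. The only other places where two vehicles could first meet are the on-ramp nodes, where (M3) prevents it. The release times are thus conflict-free for all of $\mathcal P$.

Finally, (14) is a release time of $u_h$ exactly when all the other digits vanish, that is, when $B_0=B_1=\dots=B_h$. In that case it is position $s$ of the block of this track in frame $n+h$. This gives (c). ∎

In the system of Section IV-B, every entry junction has at least two incoming links, and every route in use contains a link. Each of these routes therefore contains a merge node, as stated in Remark 3.
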